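# The Price of Not Knowing the Cardinality Cost in Set Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A cardinality-aware set predictor is trained for a chosen cost of set size, such as $k$ or $\log k$. We ask how much accuracy a single predictor must give up to be as cheap, under every cost in a family, as the best predictor of error $\alpha$ designed for that cost.

We determine the optimal factor in error exactly, for every family. It is a Shtarkov sum, the quantity that governs minimax regret in universal coding. It is attained by a selection rule whose weights solve a convex program on unlabeled data. For linear and logarithmic costs on the sizes $\{1,2,4,8\}$, the factor is $4/3$. For all powers between these two costs on $n$ labels, it is $\Theta(\sqrt{\log n})$, whereas training with any one fixed cost can lose a factor $\Omega(\sqrt n)$.

We also determine the price when the number of labels is unrestricted. Error $\sqrt{2\alpha}$ suffices for all costs at once, and the constant is sharp. For convex costs, the price is $(1+o(1))\,\alpha\log(1/\alpha)$.

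## 1 Introduction

A set predictor answers an input with a list $S$ of labels. It is judged by how often the list misses the true label and by how long the list is. When the length varies with the input, the second criterion depends on the user. Checking candidates one at a time costs $|S|$, narrowing them down with yes-or-no questions costs about $\log|S|$, and comparing all pairs costs about $|S|^2$.

Cortes, Mao, Mohri, Mohri, and Zhong (2024) capture this variety with the cardinality-aware loss
$$1_{y\notin S(x)}+\lambda\,\mathrm{cost}(|S(x)|),$$
where the cost is an arbitrary increasing function. In their experiments, the costs $k$ and $\log k$ produce almost the same curves. This suggests a question: *is there always one predictor that is good for all costs at once?*

It is known that different measures of size can have different optimal predictors. Thresholding the conditional probabilities minimizes the mean size (Sadinle et al., 2019). Other criteria lead to other rules (Vovk et al., 2016; Chzhen et al., 2021), and Bach (2025) gives convex losses for submodular measures of size. Omnipredictors (Gopalan et al., 2022) serve many losses, but each user post-processes the prediction differently. Here all users receive the same set.

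Our question is closer to simultaneous optimization (Azar et al., 2004; Goel and Meyerson, 2006), where one solution approximates many objectives. We require every objective to be matched, and pay in accuracy instead. The standard way to do so is to train one predictor for each of $M$ costs and return the smallest set. By the union bound, this multiplies the error by at most $M$. To our knowledge, the optimal price has not been studied.

We give an exact formula for the optimal factor and an algorithm that attains it. The algorithm selects among the sets with capped probabilities. This device is due to Hegazy et al. (2025), who use it to preserve conformal coverage after selection, building on Zrnic and Jordan (2023). Our contribution is to determine how large the caps must be to match every cost, and to prove that no other method has a better worst-case factor.

The table lists the main consequences. Its entries give the error needed to compete with all predictors of error $\alpha$, as $\alpha\to0$. In the last column, the number of labels may depend on $\alpha$. The exponent $p=0$ stands for $\log k$.

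| Costs | $n$ labels | Any number of labels |
|---|---|---|
| $k^p$, $a\le p\le b$, with $0<a<b<\infty$ | $\Theta(\sqrt{\log n})\,\alpha$ | $\Theta(\alpha\sqrt{\log(1/\alpha)})$ |
| $k^p$, $0\le p\le1$ | $\Theta(\sqrt{\log n})\,\alpha$ | $\sim\sqrt{2\alpha}$ |
| convex | $\sim(n-1)\alpha$ | $\sim\alpha\log(1/\alpha)$ |
| concave, or all costs | $\sim(n-1)\alpha$ | $\sim\sqrt{2\alpha}$ |

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 states the guarantees and Section 5 works through an example. All proofs are in the appendices.

## 2 Cost-oblivious set prediction

### 2.1 Problem formulation

**Predictors and costs.** Let $\mathcal D$ be a distribution on $\mathcal X\times[n]$. Let $\mathcal K=\{k_0<\dots<k_N\}\subseteq[n]$, with $N\ge1$, be the allowed cardinalities. A *predictor* $S$ maps $x$, possibly at random, to a set of labels whose size is in $\mathcal K$. Its error is $\mathcal E(S)=\mathbb P[y\notin S(x)]$.

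A *cost* is a non-decreasing, non-constant function $c$ on $\mathcal K$. Additive constants play no role, so we take $c(k_0)=0$. We write
$$c(S)=\mathbb E\,c(|S(x)|),\qquad \Delta c(j)=c(k_j)-c(k_{j-1}).$$
The power costs are $\phi_p(k)=\int_1^k t^{p-1}dt$, so that $\phi_0(k)=\log k$ and $\phi_1(k)=k-1$. For an interval $I$, let $\mathcal P_I=\{\phi_p:p\in I\}$.

**Universal predictors.** For $\alpha\in(0,1)$, let $\mathrm{opt}_\alpha(c)=\min\{c(S):\mathcal E(S)\le\alpha\}$. We consider only distributions on which error at most $\alpha$ is achievable.

**Definition.** A predictor $S$ is *$\alpha$-universal* for a family $\mathcal C$ if $c(S)\le\mathrm{opt}_\alpha(c)$ for every $c\in\mathcal C$. The *price* of $\mathcal C$ is
$$\beta_{\mathcal C}(\alpha)=\sup_{\mathcal X,\mathcal D}\ \min\{\mathcal E(S): S\text{ is $\alpha$-universal for }\mathcal C\}.$$
For costs defined on all positive integers, $\beta^\infty_{\mathcal C}(\alpha)$ is the supremum of this price over $n$, with $\mathcal K=[n]$.

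### 2.2 The Shtarkov number of a family of costs

A *mixture* is a finite sum $\bar c=\sum_i\mu_ic_i$ with $c_i\in\mathcal C$ and $\mu_i>0$. Each $c_i$ contributes a share of each increment of $\bar c$. We add up the largest shares and maximize over mixtures:
$$\kappa(\mathcal C)=\sup_{\bar c=\sum_i\mu_ic_i}\ \sum_i\ \max_{1\le j\le N}\frac{\mu_i\,\Delta c_i(j)}{\Delta\bar c(j)},\qquad\text{with } 0/0=0. \tag{1}$$

For each $j$ with $\Delta\bar c(j)>0$, the shares form a probability distribution over $i$. The sum in (1) is the Shtarkov sum of these distributions (Shtarkov, 1987). Its logarithm is the maximal leakage from $j$ to $i$ (Issa et al., 2020). It follows from the definition that $1\le\kappa(\mathcal C)\le\min\{|\mathcal C|,N\}$.

## 3 A cost-oblivious algorithm

Let $S_1,\dots,S_M$ be predictors trained for the costs $c_1,\dots,c_M$. They may be top-$k$ selectors, threshold-based classifiers or conformal predictors. They need not be nested or optimal.

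**Selection rule.** Fix weights $q\in\mathbb R_+^M$ with $\sum_iq_i\ge1$. Given $x$, sort the sets $S_i(x)$ by increasing size and draw $U$ uniformly from $[0,1]$. Return the first set at which the cumulative weight reaches $U$, and call it $S_q(x)$.

Given the $M$ sets, the $i$-th is returned with probability at most $q_i$. The output is larger than $t$ exactly when $U$ exceeds the total weight of the sets of size at most $t$. Hence
$$\mathcal E(S_q)\le\sum_iq_i\,\mathcal E(S_i),\qquad \mathbb P[|S_q|>t]=\mathbb E\Big(1-\sum_{i:|S_i|\le t}q_i\Big)_+. \tag{2}$$

**Choice of weights.** By (2), each $c_i(S_q)$ is convex in $q$. The algorithm solves the convex program
$$\min_{q\ge0}\ \sum_iq_i\quad\text{subject to}\quad\sum_iq_i\ge1,\qquad c_i(S_q)\le c_i(S_i)\ \text{ for all }i. \tag{3}$$
This program involves only the sizes of the sets, so it needs no labels. On a finite sample it is a linear program.

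## 4 Theoretical guarantees

### 4.1 The exact price

**Theorem 1.** *For any distribution, any predictors $S_1,\dots,S_M$ and any $c_1,\dots,c_M\in\mathcal C$, the value of (3) is at most $\kappa(\mathcal C)$. Its solution therefore satisfies*
$$c_i(S_q)\le c_i(S_i)\ \text{ for all }i,\qquad \mathcal E(S_q)\le\kappa(\mathcal C)\max_i\mathcal E(S_i).$$

No method improves on this factor, even one that knows $\mathcal D$ and may output any set of an allowed size.

**Theorem 2.** *For every $\mathcal K$ and every family $\mathcal C$,*
$$\sup_{\alpha}\frac{\beta_{\mathcal C}(\alpha)}{\alpha}=\lim_{\alpha\to0}\frac{\beta_{\mathcal C}(\alpha)}{\alpha}=\kappa(\mathcal C).$$

Both theorems are proved in Appendix B. A minimax argument reduces Theorem 1 to a single mixture, for which the largest shares in (1) are suitable weights. For the lower bound, the increments of a mixture become the probabilities of rare labels. The competitors in that construction are top-$k$ selectors for the Bayes ranking, so the bound applies in the setting of Cortes et al. (2024). Appendix G treats weights fitted on a finite sample.

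### 4.2 Linear, logarithmic and power costs

For strictly increasing costs $c$ and $c'$, let
$$\rho(c,c')=\frac{\max_j\Delta c'(j)/\Delta c(j)}{\min_j\Delta c'(j)/\Delta c(j)}.$$

**Corollary 3.** *With $\rho=\rho(c,c')$,*
$$\kappa(\{c,c'\})=\frac{2\sqrt\rho}{1+\sqrt\rho}.$$
*The families of all costs, all convex costs and all concave costs each have $\kappa=N$.*

The main experiments of Cortes et al. use $k$ and $\log k$ on $\mathcal K=\{1,2,4,8\}$. There $\rho=4$, and the optimal factor is $4/3$.

The next result describes what happens if one simply trains with a single cost.

**Proposition 4.** *Let $c,c'$ be strictly increasing, let $\lambda>0$, and let $S$ minimize $\mathcal E(S)+\lambda c(S)$ over all predictors. Then $c'(S)\le c'(S')$ for every $S'$ with $\mathcal E(S')\le\mathcal E(S)/\rho(c,c')$. No smaller factor is valid for all distributions and minimizers.*

On $\mathcal K=[n]$, every strictly increasing $c$ satisfies
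$$\rho(c,\phi_0)\,\rho(c,\phi_1)\ge\rho(\phi_0,\phi_1)\ge(n-1)\log2.$$
Any fixed training cost can thus lose a factor $\sqrt{(n-1)\log2}$ under one of the two costs. The selection rule does exponentially better, even for a continuum of costs.

**Theorem 5.** *Let $\mathcal K=[n]$, $0\le a<b<\infty$ and $\omega=b-a$. Then*
$$\Big(1-\frac{2\omega}{\log n}\Big)\sqrt{\frac{\omega\log n}{2\pi}}\ \le\ \kappa(\mathcal P_{[a,b]})\ \le\ 1+\frac12\sqrt{\omega\log n}.$$

For $n=1000$ and all powers from $\log k$ to $k$, the factor is below $2.32$. For any fixed training cost it exceeds $26$. The results of this subsection are proved in Appendix C.

### 4.3 Guarantees independent of the number of labels

The factor $\kappa$ can grow with $n$. At a fixed small $\alpha$, however, the price remains small however many labels there are.

**Theorem 6.** *Let $\alpha\le1/2$. For every distribution, there is a predictor $S$ with $\mathcal E(S)\le\sqrt{2\alpha}$ such that*
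$$\mathbb P[|S|>t]\le\mathbb P[|S'|>t]\quad\text{for all $t$ and all $S'$ with }\mathcal E(S')\le\alpha.$$
*In particular, $\beta^\infty_{\mathcal C}(\alpha)\le\sqrt{2\alpha}$ for every family $\mathcal C$. If $\mathcal C$ contains $\phi_p$ for all sufficiently small $p>0$, then*
$$\beta^\infty_{\mathcal C}(\alpha)\ge\frac{\sqrt{2\alpha}}{1+\sqrt{2\alpha}}.$$

To leading order, the powers between $\log k$ and $k$ are therefore as demanding as all costs together. Convex costs are much less demanding.

**Theorem 7.** *For the family $\mathcal C$ of convex costs, $\beta^\infty_{\mathcal C}(\alpha)\le\alpha(2+\log(1/\alpha))$. As $\alpha\to0$, $\beta^\infty_{\mathcal C}(\alpha)=(1+o(1))\,\alpha\log(1/\alpha)$.*

Unlike Theorem 1, this bound uses the true conditional probabilities. Our last result classifies all intervals of exponents.

**Theorem 8.** *Let $I\subseteq[0,\infty)$ be an interval with endpoints $a<b\le\infty$. As $\alpha\to0$,*
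$$\beta^\infty_{\mathcal P_I}(\alpha)=\begin{cases}(1+o(1))\sqrt{2\alpha}&\text{if }a=0,\\ \Theta\big(\alpha\sqrt{\log(1/\alpha)}\big)&\text{if }a>0,\ b<\infty,\\ \Theta\big(\alpha\log(1/\alpha)\big)&\text{if }a>0,\ b=\infty.\end{cases}$$
*For any fixed $B\ge1$, the first two lower bounds persist when each $(\mathbb E|S|^p)^{1/p}$ need only be within a factor $B$ of its optimum. Implied constants depend on $I$ and $B$.*

Theorems 6, 7 and 8 are proved in Appendices D, E and F.

## 5 A worked example

Take $\mathcal K=\{1,2,4,8\}$ and two equally likely inputs. On the first, two labels have probabilities $0.95$ and $0.05$. On the second, four labels have probability $0.225$ and four have probability $0.025$.

Start from the predictor that returns the full support. Spending error $e$ on the rare label of the first input lowers both $\mathbb E|S|$ and $\mathbb E\log_2|S|$ by $20e$. Spending it on the rare labels of the second input lowers them by $40e$ and $10e$ respectively. For $\alpha=1.5\%$, this gives:

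| Predictor | Error | Mean size | Mean $\log_2$ size |
|---|---|---|---|
| Full support | 0 | 5 | 2 |
| Optimal for $k$ | 1.5% | 4.4 | 1.85 |
| Optimal for $\log k$ | 1.5% | 4.7 | 1.7 |
| Selection with $q=(2/3,2/3)$ | 2% | 4.4 | 1.7 |

The last predictor minimizes $\mathcal E(S)+\frac1{60}\mathbb E[|S|+2\log_2|S|]$. Hence no predictor with error below $2\%$ matches both optima.

## 6 Conclusion

The accuracy lost by not knowing the cardinality cost is given by a Shtarkov sum, and a label-free selection rule achieves it. The loss is small for power costs at realistic numbers of labels. For all costs at once, error $\alpha$ must in the worst case grow to about $\sqrt{2\alpha}$. We have not determined the leading constant in Theorem 5, which lies between $1/\sqrt{2\pi}$ and $1/2$.

## Appendix A. Two lemmas

We use the following case of Sion's (1958) theorem. If $f$ is continuous and convex in a variable ranging over a compact convex set, and continuous and concave in a variable ranging over a convex set, then $\min\sup f=\sup\min f$.

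A predictor is described by the functions $x\mapsto\mathbb P[S(x)=A\mid x]$, one for each allowed set $A$. Predictors thus form a convex, weak\*-compact subset of a finite power of $L^\infty(\mathcal D_{\mathcal X})$. The error and the costs are linear and continuous on this set, so the minima in Section 2 are attained.

For a mixture $\bar c=\sum_i\mu_ic_i$, define
$$G(\mu)=\min_S\big[\mathcal E(S)+\bar c(S)\big]-\sum_i\mu_i\,\mathrm{opt}_\alpha(c_i).$$
Here we also allow the empty mixture, for which $G\le\alpha$.

**Lemma 9.** *For a fixed distribution, the least error of an $\alpha$-universal predictor is $\sup_\mu G(\mu)$.*

*Proof.* Every universal $S$ has $\mathcal E(S)\ge G(\mu)$. For the converse, first let $\mathcal C$ be finite. The quantity
$$\sup_{\mu\ge0}\Big[\mathcal E(S)+\sum_i\mu_i\big(c_i(S)-\mathrm{opt}_\alpha(c_i)\big)\Big]$$
equals $\mathcal E(S)$ if $S$ is universal, and is infinite otherwise. Sion's theorem gives the claim.

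For infinite $\mathcal C$, consider the closed sets $\{S:\mathcal E(S)\le\sup G,\ c(S)\le\mathrm{opt}_\alpha(c)\}$, for $c\in\mathcal C$. Any finitely many of them intersect, so all of them do. ∎

Next, represent the costs of a mixture as $c_i(k)=\int_{k_0}^kw_i(t)\,dt$ with $w_i\ge0$. Then
$$c_i(S)=\int_{k_0}^{k_N} w_i(t)\,\mathbb P[|S|>t]\,dt.$$
Put $\bar w=\sum_i\mu_iw_i$ and $\sigma_t(i)=\mu_iw_i(t)/\bar w(t)$. The $j$-th share in (1) is the $\bar w$-weighted average of $\sigma_t(i)$ over $[k_{j-1},k_j]$.

**Lemma 10.** *Fix $t$. If $q_i\ge\sigma_t(i)$ for all $i$, then*
$$\bar w(t)\,\mathbb P[|S_q|>t]\le\sum_i\mu_iw_i(t)\,\mathbb P[|S_i|>t].$$

*Proof.* We may assume that $\bar w(t)>0$, so that $\sum_i\sigma_t(i)=1$. Then
$$\Big(1-\sum_{i:|S_i|\le t}q_i\Big)_+\le\sum_{i:|S_i|>t}\sigma_t(i).$$
Take expectations, apply (2) and multiply by $\bar w(t)$. ∎

## Appendix B. Proofs of Theorems 1 and 2

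**Proof of Theorem 1.** Let $Q=\{q\ge0:1\le\sum_iq_i\le\kappa(\mathcal C)\}$ and $f_i(q)=c_i(S_q)-c_i(S_i)$. The set $Q$ is compact and convex. Each $f_i$ is convex and continuous by (2).

Fix a probability vector $\mu$. Take each $w_i$ constant on every interval $(k_{j-1},k_j)$, and set
$$q_i=\max_j\frac{\mu_i\Delta c_i(j)}{\Delta\bar c(j)}.$$
Then $q\in Q$ by (1), and $q_i\ge\sigma_t(i)$ for almost every $t$. Integrating Lemma 10 over $t$ gives $\sum_i\mu_if_i(q)\le0$.

Thus $\sup_\mu\min_{q\in Q}\sum_i\mu_if_i(q)\le0$. By Sion's theorem, a single $q\in Q$ satisfies $f_i(q)\le0$ for all $i$. The error bound follows from (2). ∎

**Lemma 11.** *Let $v$ be the sum in (1) for a given mixture. Let $R$ be the ratio between the largest and smallest positive increments of that mixture. Then $\beta_{\mathcal C}(\alpha)\ge v\alpha$ whenever $\alpha\le1/(2n^3R)$.*

*Proof.* Rescale $\mu$ so that $\bar c(k_N)=1/(2n)$, and write $\tau_j=\Delta\bar c(j)$. Every positive $\tau_j$ is at least $1/(2n^2R)\ge n\alpha$.

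Let the input be uniform over the $N'\le n$ indices $j$ with $\tau_j>0$. On input $j$, the *heavy* labels $1,\dots,k_{j-1}$ share probability $1-\tau_j$ equally. The labels $k_{j-1}+1,\dots,k_j$ share probability $\tau_j$ equally.

The predictor $S^0(j)=[k_j]$ has error zero. It also minimizes $\mathcal E+\bar c$, because on input $j$ every set has conditional loss at least $\bar c(k_j)$:

- A set that omits a heavy label has conditional error at least $1/(2n)\ge\bar c(k_j)$.
- The set $[k_{j-1}]$ has loss $\tau_j+\bar c(k_{j-1})=\bar c(k_j)$.
- Every other set has size at least $k_j$.

For each $i$, let $j$ attain the $i$-th maximum in (1). Modify $S^0$ on input $j$ by returning $[k_{j-1}]$ with probability $N'\alpha/\tau_j\le1$. The new predictor has error $\alpha$, so
$$\mathrm{opt}_\alpha(c_i)\le c_i(S^0)-\alpha\,\Delta c_i(j)/\tau_j.$$
Multiplying by $\mu_i$ and summing gives $G(\mu)\ge v\alpha$. Lemma 9 completes the proof. ∎

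**Proof of Theorem 2.** Apply Theorem 1 to predictors attaining $\mathrm{opt}_\alpha(c_i)$. This shows that $G(\mu)\le\kappa(\mathcal C)\alpha$ for every mixture. By Lemma 9, $\beta_{\mathcal C}(\alpha)\le\kappa(\mathcal C)\alpha$. Lemma 11 gives $\liminf_{\alpha\to0}\beta_{\mathcal C}(\alpha)/\alpha\ge\kappa(\mathcal C)$. ∎

## Appendix C. Proofs for Section 4.2

**Proof of Corollary 3.** For the mixture $\mu c+\mu'c'$, put $t=\min_j\mu'\Delta c'(j)/(\mu\Delta c(j))$. The sum in (1) equals
$$\frac1{1+t}+\frac{\rho t}{1+\rho t}.$$
It is largest at $t=\rho^{-1/2}$, which gives the formula.

For convex costs, take $c_i(k)=(k-k_{i-1})_+$ and $\mu_i=z^i$, for $i=1,\dots,N$. For concave costs, take $c_i(k)=\min(k,k_i)-k_0$ and $\mu_i=z^{-i}$. In both cases, the share of $c_i$ in the $i$-th increment tends to $1$ as $z\to\infty$. Since $\kappa\le N$ for every family, the claim follows. ∎

**Proof of Proposition 4.** Write $\rho=\rho(c,c')$ and rescale $c'$ so that $\Delta c\le\Delta c'\le\rho\Delta c$. Let $k,k'$ be the sizes of the sets returned by $S,S'$, and let $e,e'$ be their conditional errors. Optimality of $S$ gives $\lambda(c(k')-c(k))\ge e-e'$ almost surely. Therefore
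$$\lambda\big(c'(k')-c'(k)\big)\ge\begin{cases}e-e'&\text{if }k'\ge k,\\ \rho(e-e')&\text{if }k'<k.\end{cases}$$
Both bounds are at least $e-\rho e'$. Taking expectations proves the first claim.

For sharpness, use the distribution of Lemma 11 with $\bar c=\lambda c$, where $\lambda=1/(2n\,c(k_N))$. Spending a small error $e$ by replacing $[k_j]$ with $[k_{j-1}]$ on input $j$ preserves optimality for $\mathcal E+\lambda c$. It lowers $c'$ by $e\,\Delta c'(j)/(\lambda\Delta c(j))$.

Let $S$ spend $e$ where this ratio is smallest, and let $S'$ spend $e/\rho'$ where it is largest. If $\rho'<\rho$, then $c'(S')<c'(S)$. ∎

For power costs we take $w_i(t)=t^{p_i-1}$.

**Lemma 12.** *For any mixture from $\mathcal P_{[a,b]}$ and any $1\le t_-\le t_+$,*
$$\sum_i\max_{t\in[t_-,t_+]}\sigma_t(i)\le1+\frac12\sqrt{(b-a)\log(t_+/t_-)}.$$

*Proof.* In the variable $u=\log t$, the shares $\sigma(i)\propto\mu_ie^{p_iu}$ form an exponential family. Let $m(u)$ and $v(u)$ be the mean and variance of $p_i$ under $\sigma$. Then $\partial_u\sigma(i)=\sigma(i)(p_i-m)$ and $m'=v$. Hence
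$$\sum_i(\partial_u\sigma(i))_+=\frac12\sum_i\sigma(i)\,|p_i-m|\le\frac12\sqrt v.$$
Each maximum is at most $\sigma_{t_-}(i)+\int(\partial_u\sigma(i))_+\,du$. Their sum is therefore at most $1+\frac12\int\sqrt v\,du$. Since $m$ stays in $[a,b]$, we have $\int v\,du\le b-a$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 5.** The shares in (1) are averages of $\sigma_t$, so Lemma 12 on $[1,n]$ gives the upper bound.

For the lower bound, let $L=\log n$. Mix the powers with the density $\mu(p)=\exp(-L(p-a)^2/(2\omega))$ on $[a,b]$. There are finitely many increments, each positive and continuous in $p$. The sums (1) for Riemann discretizations of $\mu$ therefore converge to the corresponding integral, and it suffices to bound that integral.

At $u=\log t$, the share density on $[a,b]$ is proportional to
$$\exp\Big(-\frac{L}{2\omega}\Big(p-a-\frac{\omega u}{L}\Big)^2\Big).$$
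When $u=u(p):=L(p-a)/\omega$, its value at $p$ is at least $\sqrt{L/(2\pi\omega)}$. Its logarithmic derivative in $u$ is $p-m(u)$, which has absolute value at most $\omega$.

Suppose that $u(p)$ lies in $[\log j,\log(j+1)]$, an interval of length $h_j\le1/j$. The share density of $p$ in the $j$-th increment is then at least $(1-\omega h_j)\sqrt{L/(2\pi\omega)}$. The set of such $p$ has length $\omega h_j/L$. Using $\sum_jh_j=L$ and $\sum_jh_j^2\le2$, we obtain
$$\kappa\ge\sqrt{\frac L{2\pi\omega}}\;\frac\omega L\sum_{j=1}^{n-1}h_j(1-\omega h_j)\ge\Big(1-\frac{2\omega}L\Big)\sqrt{\frac{\omega L}{2\pi}}.\qquad∎$$

## Appendix D. Proof of Theorem 6

**Upper bound.** For $j=0,\dots,N$, let $S_j$ maximize $\mathbb P[|S|\le k_j]$ subject to $\mathcal E(S)\le\alpha$, and let $a_j$ be the maximum. With $a_{-1}=0$, we have $a_{-1}\le a_0\le\dots\le a_N=1$.

Set $\theta=\sqrt{2\alpha}$ and $q_j=(a_j-a_{j-1})/\theta$. These weights sum to $1/\theta\ge1$, so $\mathcal E(S_q)\le\alpha/\theta$.

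For $u\in(a_{l-1},a_l]$, let $A_u$ be the event $\{|S_l|\le k_l\}$. For $u\le0$, let $A_u=\emptyset$. In both cases $\mathbb P[A_u]\ge u$. For every $j$,
$$\min\Big\{1,\sum_{l:|S_l|\le k_j}q_l\Big\}\ge\frac1\theta\int_{a_j-\theta}^{a_j}1_{A_u}\,du.$$
Taking expectations and using (2) gives $\mathbb P[|S_q|\le k_j]\ge a_j-\theta/2$.

Now take an event of probability $\theta/2$ on which $|S_q|$ is largest, splitting ties at random. On this event, replace the output by any set of size $k_0$. The resulting predictor $S$ satisfies
$$\mathbb P[|S|>k_j]=\big(\mathbb P[|S_q|>k_j]-\theta/2\big)_+\le1-a_j.$$
Its error is at most $\alpha/\theta+\theta/2=\sqrt{2\alpha}$. Finally, $c(S)=\sum_j\Delta c(j)\,\mathbb P[|S|>k_{j-1}]$, so $S$ is $\alpha$-universal for all costs.

**Lower bound.** We allow the factor $B$ of Theorem 8 throughout.

*The distribution.* Fix positive integers $J,R$ with $R(R+1)\le2\alpha J^2$, and put $H=J+R$. For $x\in[J]$ and $0\le j\le H$, define
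$$T_x(j)=\begin{cases}1&\text{if }j<x,\\ (R+x-j)_+/J&\text{if }j\ge x.\end{cases}$$
Since $R\le J$, this function is non-increasing in $j$, from $T_x(0)=1$ to $T_x(H)=0$. It also satisfies
$$T_x(j)\ge(R+x-j)/H. \tag{4}$$

Let $1/\epsilon\ge3$ be an integer, and let $L$ be a large multiple of $\epsilon^{-H}$. Put $m_j=2^{L(1-\epsilon^j)}$ and $n=m_H$. These are integers with $m_0=1$ and $m_j\ge2m_{j-1}$. Let $x$ be uniform on $[J]$. Given $x$, spread probability $T_x(j-1)-T_x(j)$ uniformly over the block of labels $(m_{j-1},m_j]$.

*The competitors.* For $j\in[J]$, let $p_j=\epsilon^{-j-1/2}/L$ and $f_j(k)=(k/2^L)^{p_j}$. For large $L$, the family contains every $\phi_{p_j}$. We have
$$f_j\le1\text{ on }[n],\qquad f_j(m_j)=2^{-1/\sqrt\epsilon},\qquad f_j(m_{j+1})=2^{-\sqrt\epsilon}.$$
The $j$-th competitor returns $[m_j]$ if $x\le j$, and $[n]$ otherwise. Its error is at most $R(R+1)/(2J^2)\le\alpha$. Its expected $f_j$ is at most $1-j/J+2^{-1/\sqrt\epsilon}$.

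*The error of a universal predictor.* Suppose that $(\mathbb E|S|^{p_j})^{1/p_j}$ is within a factor $B$ of its optimum for every $j$. Let $V=\max\{j:|S|\ge\epsilon m_j\}$. If $V>j$, then $f_j(|S|)\ge\epsilon^{p_j}2^{-\sqrt\epsilon}$. By Markov's inequality, for $j\in[J]$,
$$\mathbb P[V>j]\le(B/\epsilon)^{p_j}\,2^{\sqrt\epsilon}\big(1-j/J+2^{-1/\sqrt\epsilon}\big)\le1-j/J+\eta.$$
Here $\eta>0$ can be made arbitrarily small by taking first $\epsilon$ small and then $L$ large. Summing the tail probabilities gives
$$\mathbb EV\le(J+1)/2+H\eta=\mathbb Ex+H\eta.$$

For $j>V$, the set $S$ has fewer than $\epsilon m_j$ labels, so it covers at most a fraction $2\epsilon$ of the $j$-th block. By (4),
$$\mathcal E(S)\ge(1-2\epsilon)\,\mathbb E\,T_x(V)\ge(1-2\epsilon)\Big(\frac R{J+R}-\eta\Big).$$
Let $\epsilon,\eta\to0$, and then let $R/J\to\sqrt{2\alpha}$. ∎

## Appendix E. Proof of Theorem 7

**Upper bound.** Every convex cost on $[n]$ is a non-negative combination of the costs $h_s(k)=(k-s)_+$, for $1\le s<n$. Since $\mathrm{opt}_\alpha$ is superadditive and positively homogeneous, it suffices to be universal for these costs.

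Let $O_s=\mathrm{opt}_\alpha(h_s)$, with $O_n=0$. This sequence is non-increasing. Let $K_s$ be the size of the set returned by a predictor attaining $O_s$. Write $\eta_1\ge\dots\ge\eta_n$ for the sorted conditional probabilities at $x$. Then
$$\eta_k\le1/k,\qquad \mathbb E\sum_{k>K_s}\eta_k\le\alpha.$$

Fix $\mu\ge0$. The $k$-th label of a set adds $w(k)=\sum_{s<k}\mu_s$ to $\bar c$. Let $r$ be the largest $k\in[n]$ with $w(k)\le1/k$. Consider the predictor that keeps the $k$-th most likely label when $k\le r$ and $\eta_k\ge w(k)$. These ranks form a non-empty initial segment, so
$$\min_S[\mathcal E(S)+\bar c(S)]\le\mathbb E\sum_{k\le r}\min\{\eta_k,w(k)\}+\mathbb E\sum_{k>r}\eta_k. \tag{5}$$

For $k>r$, we have $\eta_k\le1/(r+1)<w(r+1)$. Splitting the ranks at $K_r$ gives
$$\mathbb E\sum_{k>r}\eta_k\le O_r\sum_{s\le r}\mu_s+\alpha. \tag{6}$$
This also holds trivially when $r=n$.

For the first term of (5), let $N_s(t)=\#\{k:s<k\le r,\ \eta_k\ge t\}$. Then
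$$\sum_{k\le r}\min\{\eta_k,w(k)\}=\sum_{s<r}\int_{w(s)}^{w(s+1)}N_s(t)\,dt.$$
Splitting the ranks at $K_s$ gives
$$N_s(t)\le(K_s-s)_+-(K_s-r)_++\frac1t\sum_{k>K_s}\eta_k.$$
Moreover, $\mathbb E(K_s-r)_+\ge O_r$, $N_s(t)\le r$ and $O_s\ge O_r$. Hence
$$\mathbb EN_s(t)\le O_s-O_r+\min\{r,\alpha/t\}.$$
Since $w(r)\le1/r$, the first term of (5) is at most
$$\sum_{s<r}\mu_s(O_s-O_r)+\int_0^{1/r}\min\{r,\alpha/t\}\,dt.$$
The integral equals $\alpha+\alpha\log(1/\alpha)$. Adding (6) yields $G(\mu)\le\alpha(2+\log(1/\alpha))$, and Lemma 9 applies.

**Lower bound.** Let $\ell=\log(1/\alpha)$ be large. Put $J=\lfloor\ell^2-4\ell\log\ell\rfloor$ and $n=J+1$. Set $\tau_0=0$ and $\tau_j=e^{-(J-j)/\ell}/n$ for $j\in[J]$.

Give input $j$ probability $P_j=\alpha/\tau_j$. These probabilities sum to at most $Jn\alpha e^{J/\ell}\le1$. The remaining probability goes to an input whose label is always $1$. On input $j$, label $j+1$ has probability $\tau_j$, and labels $1,\dots,j$ share the rest equally. Each of the latter has probability at least $1/n\ge\tau_j$.

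Take $\bar c=\sum_j(\tau_j-\tau_{j-1})h_j$, so that the $k$-th label of a set adds $\tau_{k-1}$ to $\bar c$. Predicting the full support then minimizes $\mathcal E+\bar c$. Dropping label $j+1$ on input $j$ incurs error $\alpha$ and lowers $h_j$ by $P_j$. Therefore
$$G(\mu)\ge\sum_j(\tau_j-\tau_{j-1})P_j\ge\alpha J(1-e^{-1/\ell})=(1-o(1))\,\alpha\ell.\qquad∎$$

## Appendix F. Proof of Theorem 8

**Case I: $a=0$.** This follows from Theorem 6, whose proof included the factor $B$.

**Case II: $0<a<b<\infty$.**

*Upper bound.* Fix a non-empty mixture of powers, and let $S_i$ attain $\mathrm{opt}_\alpha(\phi_{p_i})$. Regard $\bar c$ as a function on $[1,\infty)$, and define $t_\pm$ by $\bar c(t_-)=\alpha$ and $\bar c(t_+)=1$. Since $\bar c(zt)\ge z^a\bar c(t)$ for $z\ge1$, we have $t_+/t_-\le\alpha^{-1/a}$.

Take $q_i=\max_{t\in[t_-,t_+]}\sigma_t(i)$. Let $S=S_q$ when $|S_q|\le t_+$, and let $S$ be any singleton otherwise. In both cases,
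$$1_{y\notin S}+\bar c(|S|)\le1_{y\notin S_q}+\bar c(\min\{|S_q|,t_+\}).$$
The last term has expectation $\int_1^{t_+}\bar w(t)\,\mathbb P[|S_q|>t]\,dt$. The range $[1,t_-]$ contributes at most $\alpha$. By Lemma 10, the remaining range contributes at most $\sum_i\mu_i\,\mathrm{opt}_\alpha(\phi_{p_i})$. With (2) and Lemma 12, this gives
$$G(\mu)\le\alpha\Big(2+\frac12\sqrt{(b/a-1)\log(1/\alpha)}\Big).$$

*Lower bound.* After shrinking $I$, we may assume that it is closed. Put $\omega=b-a$, and choose a constant $A$ with
$$\epsilon:=3\sum_{l\ge1}e^{-Al^2}\le\tfrac12(2B)^{-b}.$$
Given $J$, let $h\in[2AJ/\omega,\,2AJ/\omega+1]$ be a multiple of $\log2$. For $j=0,\dots,J$, define
$$m_j=e^{hj},\qquad p_j=a+\frac{\omega j}J,\qquad P_j\propto\exp\Big(-ahj-\frac{\omega hj^2}{2J}\Big),$$
with $\sum_jP_j=1$. The smallest probability is $P_J\ge e^{-bhJ}/(J+1)=e^{-O(J^2)}$. We can therefore take $J=\Theta(\sqrt{\log(1/\alpha)})$ with $P_J\ge\alpha$.

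Input $j$ has probability $P_j$. Given input $j$, the label is uniform on $[m_j]$ with probability $\alpha/P_j$, and equals $1$ otherwise. Completing the square shows that
$$P_l\,m_l^{p_j}\le e^{-A(l-j)^2}P_j\,m_j^{p_j}.$$

For $j\ge1$, consider the competitor that returns $\{1\}$ on input $j$ and $[m_l]$ on each input $l\ne j$. Its error is at most $\alpha$. Since $P_j\le P_0m_0^{p_j}$, the $p_j$-th moment of its size is at most $\epsilon P_jm_j^{p_j}$.

Any $S$ within a factor $B$ of all the optima thus has
$$\mathbb E\big[|S|^{p_j}\mid x=j\big]\le B^b\epsilon\,m_j^{p_j}\le\tfrac12(m_j/2)^{p_j}.$$
By Markov's inequality, $|S|\le m_j/2$ with probability at least $1/2$ on input $j$. Each input $j\ge1$ then contributes at least $\alpha/4$ to the error, so $\mathcal E(S)\ge J\alpha/4$.

**Case III: $a>0$ and $b=\infty$.**

*Upper bound.* Powers with $p\ge1$ are convex, so Theorem 7 covers them. If $a<1$, Case II covers $[a,1]$. Return the smaller of the sets given by the two universal predictors. This is universal for both families, and its error is at most the sum of their errors.

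*Lower bound.* Fix $i_0\ge2$ with $2^{i_0}>a$, and let $n=2^J$. Mix the exponents $p_i=2^i$, for $i_0\le i\le J$, with weights $\mu_i=2^in^{-2^i}$. Writing $v=\log(n/t)$, we have $\sigma_t(i)\propto2^ie^{-2^iv}$.

On the interval $t\in[n-n2^{-i}-1,\ n-n2^{-i}]$, we have $2^iv\in[1,4]$. There,
$$\sigma_t(i)\ge\frac{e^{-4}}{\sum_{l\in\mathbb Z}2^le^{-2^l}}>0.$$
The sum in (1) is therefore $\Omega(J)$.

On $[1,n]$ we have $n^{-2^{i_0}}\le\bar w\le2$, so the ratio $R$ in Lemma 11 is polynomial in $n$. That lemma thus applies with $J=\Theta(\log(1/\alpha))$. ∎

## Appendix G. Fitting the weights on a finite sample

**Proposition 13.** *Fix predictors $S_1,\dots,S_M$ and costs $c_1,\dots,c_M\in\mathcal C$, and write $\kappa=\kappa(\mathcal C)$. Let $\hat q$ solve (3) on $m$ independent unlabeled inputs. Then $\mathcal E(S_{\hat q})\le\kappa\max_i\mathcal E(S_i)$ for every sample. With probability at least $1-\delta$, for all $i$,*
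$$c_i(S_{\hat q})\le c_i(S_i)+3\kappa\,c_i(k_N)\sqrt{\frac{2\log(2M/\delta)}m}.$$

*Proof.* Theorem 1, applied to the empirical distribution of the sizes, gives $\|\hat q\|_1\le\kappa$. The error bound follows from (2).

Fix $i$ and rescale so that $c_i(k_N)=1$. Let $v_j\in\{0,1\}^M$ indicate the sets of size less than $k_j$. Then $c_i(S_q)-c_i(S_i)$ is the expectation of
$$g_q=\sum_j\Delta c_i(j)\,\big(1-\langle q,v_j\rangle\big)_+-c_i(|S_i|)\in[-1,1].$$
The empirical mean of $g_{\hat q}$ is non-positive.

We now use standard Rademacher bounds (Mohri et al., 2018). For each $j$, the class $\{\langle q,v_j\rangle:\|q\|_1\le\kappa\}$ has Rademacher complexity at most $\kappa\sqrt{2\log(2M)/m}$. By contraction and averaging over $j$, the same bound holds for $\{g_q\}$. Symmetrization and McDiarmid's inequality show that, with probability at least $1-\delta/M$,
$$\mathbb E\,g_{\hat q}\le2\kappa\sqrt{\frac{2\log(2M)}m}+\sqrt{\frac{2\log(M/\delta)}m}.$$
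A union bound over $i$ completes the proof. ∎
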